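\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\def\bbE{\mathbb{E}}
\def\bbR{\mathbb{R}}
\def\bbN{\mathbb{N}}
\def\calP{\mathcal{P}}
\def\calR{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Duality for Restricted $f$-GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restricting the discriminator of an $f$-GAN changes the quantity that the generator minimizes. Liu and Chaudhuri identified this quantity for every convex, shift invariant restriction. It is the least cost of passing from the data to the model through an intermediate distribution, where the first step is priced by the restriction and the second by the $f$-divergence.

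We give a short proof of their theorem in its full generality. If we perturb the discriminator on the generated samples only, the resulting drop in the value of the game is convex, monotone, and equal to the identity on constants. By the Hahn--Banach theorem it dominates a linear functional, and any such functional is an optimal intermediate distribution. The proof uses no minimax theorem, no compactness and no infinite-dimensional conjugate duality theorem.
\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) \cite{goodfellow} fits a model $Q$ to data $P$ by training it against a discriminator. In an $f$-GAN \cite{nowozin}, the best payoff of an unrestricted discriminator is the $f$-divergence of $P$ from $Q$. Discriminators used in practice are restricted or regularized, and Liu and Chaudhuri \cite{lc} determined what the payoff becomes in that case: an infimal convolution of the $f$-divergence with the conjugate of the regularizer. Their theorem holds on any measurable space, and it does not ask the regularizer to be semi-continuous.

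The original proof is considerably longer than the statement suggests. It introduces the functional $\calR(h)=\inf_{b\in\bbR}\{\bbE_Q[f^*(h+b)]-b\}$, and shows that it is lower semi-continuous using the theory of convex integral functionals. It then computes the conjugate of $\calR$ on all bounded finitely additive signed measures, and recovers $\calR$ by the Fenchel--Moreau theorem. Finally, it exchanges a supremum and an infimum using the theorems of Banach--Alaoglu and Ky Fan.

In this paper, we replace all of these steps by one application of the algebraic Hahn--Banach theorem. Suppose that the discriminator is scored with $h$ on the data but with $h+u$ on the model, and let $\rho(u)$ be the amount by which its best payoff drops. Each of the three hypotheses gives one property of $\rho$. Shift invariance gives $\rho(b)=b$ for constants $b$, monotonicity of $f^*$ makes $\rho$ monotone, and convexity makes $\rho$ convex. By the last property, there is a linear functional below $\rho$. By the first two, this functional is the expectation under a finitely additive probability $P'\ll Q$. The inequality $\bbE_{P'}\leq\rho$ says exactly that $P'$ is optimal.

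As by-products, the infimum in the theorem is attained, and $f$ need not be finite near $1$.

\section{Preliminaries}

Fix a measurable space $(\Omega,\Sigma)$, and let $B$ be the vector space of bounded measurable functions $\Omega\to\bbR$. Real numbers also stand for constant functions.

\subsection{\texorpdfstring{$f$-Divergences}{f-Divergences}}

Throughout, $f:\bbR\to(-\infty,\infty]$ is convex and lower semi-continuous, with $f(1)=0$ and $f=\infty$ on $(-\infty,0)$. Its conjugate is $f^*(t)=\sup_{x\in\bbR}\{xt-f(x)\}$. In \cite{lc} it is also assumed that $f$ is finite near $1$; we will not use this.

\begin{definition}[$f$-divergence]
For countably additive probability measures $P\ll Q$, let
\[
D_f(P\|Q)=\bbE_Q\left[f\left(\frac{dP}{dQ}\right)\right].
\]
\end{definition}

\subsection{\texorpdfstring{Restricted $f$-Divergences and Restricted $f$-GANs}{Restricted f-Divergences and Restricted f-GANs}}

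A class of discriminators $H\subseteq B$ determines the \emph{restricted $f$-divergence}
\[
D_{f,H}(P\|Q)=\sup_{h\in H}\big\{\bbE_P[h]-\bbE_Q[f^*(h)]\big\},
\]
which a \emph{restricted $f$-GAN} minimizes over a class of models $Q$. The $f$-GAN is \emph{linear} if
\begin{equation}\label{eq:linear}
H=\{a^\intercal\varphi+b:\ a\in A,\ b\in\bbR\}
\end{equation}
for a feature vector $\varphi\in B^n$ and a convex set $A\subseteq\bbR^n$.

\section{Main Result}

\subsection{Additional Notations}

Let $\calP$ be the set of finitely additive probability measures on $\Sigma$, and let $\calP_c$ consist of those that are countably additive. For $P\in\calP$, the expectation $\bbE_P$ is defined as usual on simple functions, and on the rest of $B$ by uniform approximation. The notation $P\ll Q$ means that $Q(E)=0$ implies $P(E)=0$.

Following \cite{lc}, we extend the $f$-divergence to all $P\in\calP$ and $Q\in\calP_c$. If $P\in\calP_c$ and $P\ll Q$, we put $\bar D_f(P\|Q)=D_f(P\|Q)$. Otherwise we put
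\begin{equation}\label{eq:var}
\bar D_f(P\|Q)=\sup_{h\in B}\big\{\bbE_P[h]-\bbE_Q[f^*(h)]\big\}.
\end{equation}
By Theorem~\ref{thm:var} below, \eqref{eq:var} holds in the first case too.

\subsection{General Result}

For a regularizer $\lambda:B\to[-\infty,\infty]$, write
\begin{align*}
D_{f,\lambda}(P\|Q)&=\sup_{h\in B}\big\{\bbE_P[h]-\bbE_Q[f^*(h)]-\lambda(h)\big\},\\
\lambda^*(P-P')&=\sup_{h\in B}\big\{\bbE_P[h]-\bbE_{P'}[h]-\lambda(h)\big\}.
\end{align*}

\begin{definition}[shift invariance]
We call $\lambda$ shift invariant if $\lambda(h+b)=\lambda(h)$ whenever $h\in B$ and $b\in\bbR$.
\end{definition}

The following is the main theorem of \cite{lc}, with its infima strengthened to minima.\footnote{If $\lambda$ takes the value $-\infty$ or is identically $\infty$, some terms may read $\infty-\infty$. The theorem holds whatever value is assigned to them.}

\begin{theorem}\label{thm:main}
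Let $\lambda:B\to[-\infty,\infty]$ be convex and shift invariant. For all $P\in\calP$ and $Q\in\calP_c$,
\begin{align*}
D_{f,\lambda}(P\|Q)
&=\min_{P'\in\calP}\big\{\lambda^*(P-P')+\bar D_f(P'\|Q)\big\}\\
&=\min_{\substack{P'\in\calP\\ P'\ll Q}}\big\{\lambda^*(P-P')+\bar D_f(P'\|Q)\big\}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Taking $\lambda=0$ on $H$ and $\lambda=\infty$ elsewhere gives the version with a hard constraint.

\begin{corollary}\label{cor:hard}
Let $H\subseteq B$ be nonempty, convex and closed under adding constants. For all $P\in\calP$ and $Q\in\calP_c$,
\[
D_{f,H}(P\|Q)=\min_{P'\in\calP}\Big\{\sup_{h\in H}\big(\bbE_P[h]-\bbE_{P'}[h]\big)+\bar D_f(P'\|Q)\Big\},
\]
and some minimizer satisfies $P'\ll Q$.
\end{corollary}

\begin{remark}
A non-constructive step such as Hahn--Banach cannot be avoided, even for the statement with infima. Let $\Omega=\bbN$ with all subsets measurable, and let $P=Q$ give positive mass to every point. Take $f(x)=|x-1|$ for $x\geq0$, and $\lambda(h)=\bbE_P[h]-\liminf_n h(n)$. Since $f^*\geq-1$ everywhere and $f^*=\infty$ on $(1,\infty)$, we have $D_{f,\lambda}(P\|Q)\leq2$. The theorem therefore gives a $P'\in\calP$ with $\lambda^*(P-P')<\infty$. Testing with $h=-m1_F$ and letting $m\to\infty$ shows that $P'(F)=0$ for every finite set $F$. Thus $\bbE_{P'}$ induces a nonzero linear functional on $\ell_\infty/c_0$, whose existence cannot be proved in ZF with dependent choice \cite{lv}.
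\end{remark}

\subsection{\texorpdfstring{Implication for Linear $f$-GANs}{Implication for Linear f-GANs}}

When $H$ is given by \eqref{eq:linear} and $A$ is a Euclidean ball about the origin, the Cauchy--Schwarz inequality evaluates the inner supremum in Corollary~\ref{cor:hard}.

\begin{corollary}
Let $H$ be as in \eqref{eq:linear}, with $A=\{a:\|a\|_2\leq R\}$ and $0<R<\infty$. For all $P\in\calP$ and $Q\in\calP_c$,
\[
D_{f,H}(P\|Q)=\min_{\substack{P'\in\calP\\ P'\ll Q}}\Big\{R\,\big\|\bbE_P[\varphi]-\bbE_{P'}[\varphi]\big\|_2+\bar D_f(P'\|Q)\Big\}.
\]
\end{corollary}

For $f(x)=x\ln x$, the first term is a method of moments objective and the second is a maximum likelihood objective. This is the description of linear KL-GANs found in \cite{lc}.

\subsection{\texorpdfstring{Variational Representation of $f$-Divergences}{Variational Representation of f-Divergences}}

The two cases in the definition of $\bar D_f$ are reconciled by the following known formula \cite{nguyen,lc,birrell}. Since Theorem~\ref{thm:main} depends on it, we prove it in Appendix~\ref{app:var}.

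\begin{theorem}\label{thm:var}
If $P,Q\in\calP_c$ and $P\ll Q$, then
\[
D_f(P\|Q)=\sup_{h\in B}\big\{\bbE_P[h]-\bbE_Q[f^*(h)]\big\}.
\]
\end{theorem}

\section{Related Work}

The closest work is \cite{lc}, to which the theorem and its corollaries are due. It credits \cite{ruderman} with the case of a finitely supported model and discriminators in a reproducing kernel Hilbert space. The proof in \cite{lc} already exploits convexity, monotonicity and the behaviour on constants, but for the auxiliary functional $\calR$. As $\calR$ does not involve $\lambda$, a minimax theorem is still needed afterwards. We use these properties for the value of the whole game, and no exchange of supremum and infimum is left to justify.

Several papers prove related formulas under topological hypotheses. \cite{farnia} treats general convex divergences, with continuous discriminators on a compact space. \cite{terjek} treats Wasserstein penalties on a compact metric space by Fenchel--Rockafellar duality. \cite{birrell} builds on the functional $\calR$ and obtains, on Polish spaces and under further assumptions, a countably additive minimizer. Countable additivity is an extra conclusion that Theorem~\ref{thm:main} does not provide. \cite{hnw} applies the formula to autoencoders, and \cite{hdn} describes the optimal intermediate distribution in terms of an optimal discriminator.

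The shortest other route to the full theorem that we know is to apply the Fenchel--Rockafellar theorem \cite[Theorem 1.12]{brezis} on $B$, which also yields attainment. That route quotes a duality theorem whose own proof separates two convex sets in $B\times\bbR$ and rules out a vertical hyperplane. One must further find a point of continuity of $h\mapsto\bbE_Q[f^*(h)]$ in the domain of $\lambda$, and identify the dual of $B$. One must then discard the signed measures that are not positive, not normalized or not absolutely continuous. In our proof, the single inequality $L\leq\rho$ gives positivity, normalization, absolute continuity and optimality.

The ingredients we use are classical. Obtaining a dual solution as a subgradient of a perturbed value function is Rockafellar's method \cite{rock74}. The link between monotone convex functionals that respect constants and finitely additive probabilities underlies the theory of convex risk measures \cite[Chapter 4]{fs}. The approximation by finite maxima in Appendix~\ref{app:var} is a standard device, and an elementary proof of Theorem~\ref{thm:var} also appears in \cite{birrell}. Our contribution is the observation that the perturbed value of the restricted game is itself, up to signs and a constant, a convex risk measure, and that supporting it at the origin proves the whole theorem.

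\section{Conclusion}

We have proved the duality theorem for restricted $f$-GANs by taking one linear minorant of one convex functional. The argument also interprets the intermediate distribution: it is a subgradient of the discriminator's loss of payoff under perturbations on the model side. Deciding when this distribution can be chosen countably additive is a separate question, which our argument does not address.

\appendix

\section{Preliminaries for the Proofs}

Beyond basic measure theory, we use two textbook results.

\begin{theorem}[Hahn--Banach; see {\cite[Theorem III.5]{rs}}]\label{thm:hb}
If $\rho$ is a real-valued convex function on a real vector space and $\rho(0)=0$, then there is a linear functional $L\leq\rho$.
\end{theorem}

This form follows at once from the more common one for sublinear functions. Put $q(u)=\inf_{s>0}s\rho(u/s)$, which is positively homogeneous and at most $\rho(u)$. The convexity inequality $(s+t)\rho\big(\frac{u+v}{s+t}\big)\leq s\rho(u/s)+t\rho(v/t)$ shows that $q$ is finite (take $v=-u$ and $t=1$) and subadditive. Any linear $L\leq q$ will do.

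\begin{fact}[{\cite[Theorem 12.2]{rock70}}, in one variable]\label{fact:f}
For every $x\in\bbR$, $f(x)=\sup_{t\in\bbR}\{xt-f^*(t)\}$.
\end{fact}

Since $f(1)=0$, Fact~\ref{fact:f} lets us fix $t_0$ with $f^*(t_0)<\infty$. The function $f^*$ is a supremum of affine functions of nonnegative slope, one of which is $t\mapsto t$. It is therefore convex and non-decreasing, and $f^*(t)\geq t$. In particular, $\bbE_Q[f^*(h)]$ is well defined in $(-\infty,\infty]$ for every $h\in B$, and it is finite if $h\leq t_0$.

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}

Let $r=dP/dQ$. For $h\in B$ we have $rh-f^*(h)\leq f(r)$ pointwise, so
\[
\bbE_P[h]-\bbE_Q[f^*(h)]=\bbE_Q[rh-f^*(h)]\leq D_f(P\|Q).
\]
Conversely, choose a sequence $(t_i,f^*(t_i))_{i\geq1}$ that is dense in the nonempty set $\{(t,f^*(t)):f^*(t)<\infty\}\subseteq\bbR^2$. Let $h_n(\omega)$ be the first of $t_1,\dots,t_n$ that maximizes $r(\omega)t_i-f^*(t_i)$. Then $h_n\in B$, and by Fact~\ref{fact:f} and density,
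\[
rh_n-f^*(h_n)=\max_{1\leq i\leq n}\{rt_i-f^*(t_i)\}\ \uparrow\ f(r).
\]
The first term of this sequence is $Q$-integrable, so monotone convergence gives $\bbE_Q[rh_n-f^*(h_n)]\to D_f(P\|Q)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $D=D_{f,\lambda}(P\|Q)$ and $G(P')=\lambda^*(P-P')+\bar D_f(P'\|Q)$. We must show that $G\geq D$ on $\calP$, and that $G(P')\leq D$ for some $P'\in\calP$ with $P'\ll Q$. Until the last paragraph, assume that $\lambda$ is proper, that is, nowhere $-\infty$ and somewhere finite. By shift invariance, $\lambda$ is then finite at some $h\leq t_0$, so $D>-\infty$.

\paragraph{Step 1: Perturb the game.} For $u\in B$, let
\begin{equation}\label{eq:V}
V(u)=\sup_{h\in B}\big\{\bbE_P[h]-\bbE_Q[f^*(h+u)]-\lambda(h)\big\},
\end{equation}
so that $V(0)=D$. For $P'\in\calP$, add the supremum defining $\lambda^*(P-P')$ to the supremum \eqref{eq:var} for $\bar D_f(P'\|Q)$; neither is $-\infty$. Substituting $k=h+u$ gives
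\begin{equation}\label{eq:G}
\begin{aligned}
G(P')&=\sup_{h,k\in B}\big\{\bbE_P[h]-\bbE_{P'}[h]-\lambda(h)+\bbE_{P'}[k]-\bbE_Q[f^*(k)]\big\}\\
&=\sup_{u\in B}\big\{\bbE_{P'}[u]+V(u)\big\}.
\end{aligned}
\end{equation}
The choice $u=0$ shows that $G\geq D$. If $D=\infty$, then $P'=Q$ finishes the proof, so let $D$ be finite.

\paragraph{Step 2: Take a linear minorant.} The function $\rho=D-V$ has three properties.
\begin{enumerate}
\item[(a)] $\rho(b)=b$ for every constant $b$. Indeed, replacing $h$ by $h-b$ in \eqref{eq:V} gives $V(b)=D-b$, by shift invariance.
\item[(b)] $\rho(u)\leq\rho(v)$ whenever $u\leq v$ holds $Q$-almost everywhere, because $f^*$ is non-decreasing.
\item[(c)] $\rho$ is convex. Indeed, the expression in braces in \eqref{eq:V} is jointly concave in $(h,u)$, so its supremum over $h$ is concave in $u$.
\end{enumerate}
By (a) and (b), $\inf u\leq\rho(u)\leq\sup u$. Thus $\rho$ is real-valued with $\rho(0)=0$, and Theorem~\ref{thm:hb} gives a linear functional $L\leq\rho$ on $B$.

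\paragraph{Step 3: Read off the distribution.} Put $P'(E)=L(1_E)$ for $E\in\Sigma$. This set function is finitely additive because $L$ is linear. By (a), $L(1)\leq1$ and $L(-1)\leq-1$, so $P'(\Omega)=1$. By (b),
\[
-P'(E)\leq\rho(-1_E)\leq0\quad\text{for all }E,
\qquad
P'(E)\leq\rho(1_E)\leq0\quad\text{if }Q(E)=0.
\]
Hence $P'\in\calP$ and $P'\ll Q$. The linear functionals $L$ and $\bbE_{P'}$ agree on simple functions, and both are bounded in absolute value by $\sup|u|$, so they agree on $B$. The inequality $L\leq\rho$ now reads $\bbE_{P'}[u]+V(u)\leq D$ for all $u\in B$. By \eqref{eq:G}, $G(P')\leq D$.

\paragraph{Improper regularizers.} If $\lambda\equiv\infty$, then $D=-\infty=G(Q)$, since $\bar D_f(Q\|Q)=0$. If $\lambda(h)=-\infty$ for some $h$, we may shift $h$ so that $h\leq t_0$, and then $D=\infty$. In this case every $P'\in\calP$ has $\lambda^*(P-P')=\infty$ and $\bar D_f(P'\|Q)\geq t_0-f^*(t_0)>-\infty$, so $G\equiv\infty$. In both cases the two minima equal $D$ and are attained at $P'=Q$. \qed

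\end{document}
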